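# TIGHT BOUNDS FOR THE RAJAGOPALAN–VAZIRANI VOTING ALGORITHM FOR SET MULTICOVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The voting algorithm of Rajagopalan and Vazirani approximates set multicover in $O(\log^3 N)$ phases on instances with $N$ sets and elements. This is one logarithm more than it needs for set cover. We construct unit cost instances on which it takes $\Omega(\log^3 N)$ phases, for every fixed choice $0<\theta<\gamma<1$ of its two thresholds. A single iteration can take $\Omega(\log^2N)$ phases, and we show that no monotone submodular coverage function is asymptotically worse when the costs lie in a polynomial range. If every element casts a sufficiently large constant multiple of its usual number of votes, the worst case for set multicover drops to $\Theta(\log^2N)$ phases in all. The lower bounds concern these voting algorithms, not arbitrary parallel algorithms.

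**Key words.** set multicover, parallel algorithms, randomized voting, lower bounds, submodular functions

## 1. Introduction.

An instance of *multiset multicover* has $n$ elements and $m$ sets. Set $S$ has a cost $c_S>0$ and contains $m(S,e)$ copies of element $e$, which must be covered $r_e$ times. We seek a cheapest subcollection that meets all the requirements. Each set may be picked once, although different sets may have the same contents. *Set multicover* is the case $m(S,e)\in\{0,1\}$, and *set cover* has in addition $r_e=1$. We write $r$ for the largest requirement, $k$ for a bound on the set sizes, and $N$ for a bound on $m+n$.

Berger, Rompel, and Shor [BRS89] first parallelized the greedy set cover algorithm. Rajagopalan and Vazirani [RV98] gave a simpler method that also handles multicover. It runs in *iterations*, each of which fixes a list of cost-effective sets and then empties the list in *phases*. In a phase the list is randomly ordered, and each element votes for as many of its first occurrences as it still needs. The sets with enough votes are picked.

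For set cover, their voting lemma gives $O(\log mn)$ phases per iteration. For multicover, their extension of the lemma gives $O(\log r\,(\log mn+\log\log r))$. The extra factor $\log r$ is why the first algorithm is in $\mathrm{RNC}^3$ and the second in $\mathrm{RNC}^4$. It enters through a harmonic sum in a potential function, and one might expect a better voting lemma, or better thresholds, to remove it.

Voting was developed further for set cover by Blelloch, Peng, and Tangwongsan [BPT11], who use thresholds close to 1 and obtain linear work. Other algorithms replace voting by sampling. These include the set cover algorithm of [DDLM24] and the submodular cover algorithms of [FMZ19] for unit costs and [RZT22] for general costs. For polynomially bounded coverage, the last two take $O(\log^2N)$ and $O(\log^3N)$ rounds, respectively. The closest lower bounds we know are those of Jia, Rajaraman, and Suel [JRS02], who show that the $O(\log n\log\Delta)$ analysis of their related dominating set algorithm is tight, and of Fischer and Noever [FN18] for the random greedy maximal independent set algorithm. Neither involves requirements larger than 1. We know of no earlier lower bound for voting with large requirements.

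This paper shows that the third logarithm is real. Fix any thresholds $0<\theta<\gamma<1$, as defined in section 2. For $(\ln m)^{40}\le r\le m^{1/8}$, one iteration can take $\Omega(\log m\log r)$ phases, even with unit costs, sets of constant size, and equal requirements. A whole run can take $\Omega(\log^3N)$ phases on set multicover and $\Omega(\log^2N)$ on set cover. Thus the analyses of both algorithms in [RV98] are tight.

We complement the examples with two upper bounds. First, with costs in a polynomial range, an iteration takes $O(\log^2N)$ phases for every monotone submodular coverage function, however large the requirements. Hence the worst case for multiset multicover is $\Theta(\log^2N\log k)$ phases when $N\le k\le2^{\sqrt N}$. Second, multiplying the number of votes by a large constant brings set multicover down to $\Theta(\log^2N)$ phases. The third logarithm is therefore the price of giving an element only as many votes as it needs.

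## 2. A closer look at voting.

Let $r(e)$ be the residual requirement of $e$, and call $e$ *live* if $r(e)>0$. An unpicked set $S$ has $a(S,e)=\min\{m(S,e),r(e)\}$ live copies of $e$. Its live size is $|A(S)|=\sum_e a(S,e)$.

Figure 1 gives the algorithm with three parameters: thresholds $0<\theta<\gamma<1$ and an integer $\kappa\ge1$. These are constants throughout, and asymptotic notation may depend on them. The algorithms of [RV98] have $\kappa=1$ and $\gamma=1/2$. They take $\theta=1/16$, $1/32$, and $1/128$ for set cover, set multicover, and multiset multicover, respectively.

```
VOTE(θ, γ, κ)

Preprocess.
While some element is live, run an iteration:
    For live e, let value(e) be the least c_S/|A(S)| over unpicked S containing e.
    Let L consist of the unpicked S with  Σ_e a(S,e) value(e) ≥ γ c_S.
    While L is nonempty, run a phase:
        (a) Order L uniformly at random.
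        (b) Each live e casts a vote of weight value(e) for each of the
            first κ·r(e) live copies of e in this order.
        (c) Pick every S in L whose votes weigh at least θ c_S.
        (d) Update r(·), a(·,·), and L, leaving the values unchanged.
```

FIG. 1. *The voting algorithm.*

The members of the list $\mathcal L$ are the *candidates*. We call $\sum_e a(S,e)\,\mathrm{value}(e)$ the *worth* of $S$. It is at most $c_S$ and does not increase during an iteration.

The preprocessing step is that of [RV98, section 5.4]. It leaves all costs within a factor $m^2n$ of one another, and it does nothing when all costs are equal.

If $\alpha$ is the least value in an iteration, every set left unpicked at its end satisfies $\alpha|A(S)|<\gamma c_S$. So the least value grows by a factor of at least $1/\gamma$ in each iteration, and we recover the following bound of [RV98].

FACT 2.0.1. *There are $O(\log mnk)$ iterations.*

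## 3. The key ideas behind our examples.

A vote is wasted when it goes to a set whose other elements vote elsewhere. Our instances line the elements up so that each one wastes votes on sets belonging to those ahead of it.

Fix an integer $B$ with $B+1>\max\{1/\theta,\ 1/(1-\gamma),\ 1/(\gamma-\theta)\}$, and put $b=\lceil\theta(B+1)\rceil$. Then
$$2\le b<\gamma(B+1)<B.$$

A *tower* of height $T\ge2$ has disjoint groups $U_1,\dots,U_T$ of $B$ elements each, and families $F_1,\dots,F_T$ of unit cost sets. A set in $F_i$ contains all the elements of $U_i$, called its *hosts*, and at most one element of a later group, called its *guest*. Let $F_{i,e}$ consist of the sets in $F_i$ with guest $e$.

In our towers every element lies in a set of size $B+1$. So in the first iteration all values equal $1/(B+1)$, and the following hold.

* **(P1)** A candidate is picked exactly when it receives at least $b$ votes. In particular, it needs the vote of a host.
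* **(P2)** An unpicked set with at least $B$ live elements is a candidate. One with at most $b$ live elements is not.

When the requirements are 1, rapidly shrinking families suffice. Layers of geometrically varying size are a familiar device in such examples; see [JRS02, FN18].

EXAMPLE 3.0.1. Let all requirements be 1. Take $|F_i|=(2B+2)^{T-i}$, and take $|F_{i,e}|=2^{j-i}|F_j|$ for $e\in U_j$, $j>i$. There is room for these guests because $B\sum_{d\ge1}(B+1)^{-d}=1$.

Consider a phase of the first iteration, and let $t$ be least such that $F_t$ contains a candidate. No set of $F_t$ has been picked, since that would have covered all its hosts. A set of $F_t$ with a live guest has as many live elements as any set of $F_t$, so it is a candidate. Hence a live $e\in U_j$ with $j>t$ casts, in expectation, at most $\kappa|F_j|/|F_{t,e}|=\kappa2^{t-j}$ votes in $F_j$. The elements of $U_t$ cast at most $\kappa B$ votes. By (P1), the expected number of sets picked in the phase is at most $2\kappa B$.

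By (P2), the iteration continues as long as some group is entirely live. Each set meets at most two groups, so at least $T/2$ sets must be picked. By Markov's inequality, the iteration lasts more than $T/(8\kappa B)$ phases with probability at least $1/2$.

Now take the largest $T$ with $(2B+2)^T\le\sqrt m$, and take $\lfloor\sqrt m\rfloor$ disjoint towers. They evolve independently. For large $m$ this instance has at most $m$ sets and at most $m$ elements. Its first iteration takes $\Omega(\log m)$ phases with probability at least $1-2^{-\lfloor\sqrt m\rfloor}$. □

To gain a factor $\log r$ we need a tower that much taller with the same number of sets. Consecutive families must then differ in size by a factor of only $1+O(1/\log r)$. This creates two difficulties.

First, many groups near the front now make substantial progress in every phase, and their requirements must last until they reach the front. Second, the progress of each group depends on all the groups ahead of it. Random errors that grew by a constant factor per phase would destroy the example long before $\log m\log r$ phases had passed.

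We resolve both by choosing the sizes so that the expected dynamics become diagonal. Suitable differences of consecutive residual requirements evolve separately. The difference at distance $s$ from the front is multiplied by $1-q^s$, where $q=1-\Theta(1/\log r)$. Errors then only add up. Moreover, over its whole life a difference is multiplied by at least Euler's product $\prod_{s\ge1}(1-q^s)$, which will be at least $r^{-1/6}$.

## 4. The slow set multicover instance.

In this section $\kappa=1$, $m$ is sufficiently large, and $r$ is an integer with $(\ln m)^{40}\le r\le m^{1/8}$. Put
$$\Lambda=\frac{\ln r}{12},\qquad q=1-\frac1\Lambda,\qquad \rho=1-\frac B\Lambda,\qquad T=\left\lfloor\frac{\Lambda\ln m}{4(B+1)}\right\rfloor .$$
Then $\Lambda\ge2B$ and $T\le\ln^2m\le r^{1/20}$. Define
$$M_i=r^3(\rho q)^{i-T},\qquad w_d=\rho^d/\Lambda .$$
The instance is the tower of height $T$ in which every requirement is $r$ and
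$$|F_i|=\lceil M_i\rceil,\qquad |F_{i,e}|=\lfloor w_{j-i}M_i\rfloor\quad(e\in U_j,\ j>i).$$

There is room for the guests because $B\sum_{d\ge1}w_d=\rho<1$. Every element lies in a set of size $B+1$ because $w_1M_i\ge1$. Finally, $(\rho q)^{-T}\le\exp(2(B+1)T/\Lambda)\le\sqrt m$, so the number of sets is at most $2Tr^3\sqrt m\le m$.

### 4.1. Analysis of the tower.

We will show that phase $t$ removes the family $F_t$ from $\mathcal L$ and leaves all later groups live. We first solve the process without its random fluctuations, then bound the fluctuations, and finally combine the two.

#### 4.1.1. The noiseless process.

Suppose that the candidates are $F_t\cup\dots\cup F_T$, and ignore rounding. The number of candidates containing an element $e\in U_j$, $j\ge t$, is
$$M_j+\sum_{i=t}^{j-1}w_{j-i}M_i=M_j\Big(1+\frac1\Lambda\sum_{d=1}^{j-t}q^{-d}\Big)=M_j\,q^{t-j}.\tag{1}$$
So a fraction $q^{j-t}$ of the votes of $e$ should fall in $F_j$. If the elements of $U_i$ have residual requirement $r_i$, then about $q^{i-t}r_i$ sets of $F_i$ should be picked, and a fraction $w_{j-i}$ of these should have guest $e$. This suggests the new residual requirements
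$$r_j^*=(1-q^{j-t})\,r_j-\sum_{i=t}^{j-1}w_{j-i}\,q^{i-t}r_i .\tag{2}$$

LEMMA 4.1.1. *For any reals $r_t,\dots,r_T$, the numbers* (2) *satisfy $r_t^*=0$ and*
$$r_j^*-\rho r_{j-1}^*=(1-q^{j-t})(r_j-\rho r_{j-1})\qquad(t<j\le T).$$

*Proof.* The first claim is immediate. Since $\rho w_{j-1-i}=w_{j-i}$, the terms with $i<j-1$ cancel in $r_j^*-\rho r_{j-1}^*$. The coefficient of $r_j$ is $1-q^{j-t}$, and that of $r_{j-1}$ is
$$-\frac\rho\Lambda q^{j-1-t}-\rho(1-q^{j-1-t})=-\rho(1-q^{j-t}).\qquad\square$$

LEMMA 4.1.2. $\prod_{s\ge1}(1-q^s)\ge r^{-1/6}$.

*Proof.* Expand the logarithms and use $q^{-i}-1\ge i/\Lambda$:
$$-\sum_{s\ge1}\ln(1-q^s)=\sum_{i\ge1}\frac1{i(q^{-i}-1)}\le\sum_{i\ge1}\frac{\Lambda}{i^2}<2\Lambda=\frac{\ln r}{6}.\qquad\square$$

#### 4.1.2. Typical phases.

Suppose that at the start of phase $t$ the candidates are the unpicked sets of $F_t\cup\dots\cup F_T$. Generate their order by sorting independent *labels*, uniform on $[0,W]$, where $W=M_t\rho^{-t}$. To each of the following collections of candidates we assign a *rate*. Here $i\ge t$, and $e\in U_j$ with $j\ge t$.

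| Collection | Rate |
|---|---|
| candidates in $F_i$ | $\rho^iq^{i-t}$ |
| candidates in $F_{i,e}$, where $i<j$ | $w_{j-i}\,\rho^iq^{i-t}$ |
| candidates containing $e$ | $\rho^j$ |

By (1), each rate is the size of the collection divided by $W$, apart from rounding and earlier picks.

Put $\sigma=r^{2/3}$. Call the phase *typical* if the following holds for each of these collections. If its rate is $\alpha$, then for all $0\le y\le 2r\rho^{-T}$ with $\alpha y\le2r$, the number of its members with label at most $y$ is within $\sigma$ of $\alpha y$.

LEMMA 4.1.3. *Conditioned on any history that leads to such a list of candidates, the phase fails to be typical with probability at most $r^2\exp(-r^{1/3}/32)$.*

*Proof.* In any phase, the sets of $F_i$ for which a host $e$ votes form an initial segment of the candidates in $F_i$, of length at most $r(e)$. By (P1), the number picked from $F_i$ is therefore at most $\max_{e\in U_i}r(e)$. This maximum then drops by at least the number picked. So at most $r$ sets of $F_i$ are picked during the entire iteration.

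It follows that a collection of rate $\alpha$ has size within $T(r+1)$ of $\alpha W$. We have $W\ge r^3\rho^{-T}$, so $y/W\le2/r^2$ in the range considered. The number of labels up to $y$ is thus binomial, with mean within $2T(r+1)/r^2\le1$ of $\alpha y$. This mean is at most $3r$. By Bernstein's inequality, the count differs from its mean by more than $\sigma/2$ with probability at most $2\exp(-r^{1/3}/32)$.

Apply this at no more than $2r+2$ points $y$, including the ends of the range, chosen so that $\alpha y$ grows by at most 1 from each point to the next. By monotonicity, the error at every $y$ is then at most $\sigma/2+2\le\sigma$. There are at most $3BT^2$ collections, and $6BT^2(2r+2)\le r^2$. □

#### 4.1.3. The invariant.

Fix a representative element in each group, and let $r_j$ be the residual requirement of the representative of $U_j$. At the start of phase $t$ define
$$d_t=r_t,\qquad d_j=r_j-\rho r_{j-1}\quad(j>t).$$
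Let $\Delta=3T^2\sigma$. The *invariant for phase $t$* has three parts.

* **(I1)** The candidates are the unpicked sets of $F_t\cup\dots\cup F_T$.
* **(I2)** For $j\ge t$, the residual requirements within $U_j$ differ by at most $2(t-1)T\sigma$.
* **(I3)** For $j\ge t$, $\displaystyle\ d_j\ge\frac r\Lambda\prod_{s=j-t+1}^{j-1}(1-q^s)-8(t-1)\Delta$.

The invariant holds for $t=1$, when $d_1=r$ and $d_j=Br/\Lambda$ for $j>1$.

Since $11T\Delta\le33r^{49/60}\le r^{5/6}/\Lambda$, Lemma 4.1.2 and (I3) give $d_j\ge3\Delta$ for all $j\ge t$. As $r_j=\sum_{l=t}^j\rho^{j-l}d_l$, it follows that
$$r_j\ge3\Delta\quad(j\ge t),\qquad r_j-\rho^{j-i}r_i\ge3\Delta\quad(t\le i<j).\tag{3}$$
Together with (I2), this shows that every element of $U_t\cup\dots\cup U_T$ has positive residual requirement.

LEMMA 4.1.4. *If $t<T$, the invariant holds for phase $t$, and phase $t$ is typical, then the invariant holds for phase $t+1$.*

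*Proof.* For $e\in U_j$ with $j\ge t$, let the *cutoff* $\tau_e$ be the label of the last set for which $e$ votes. At least $2r-\sigma>r$ candidates containing $e$ have label at most $2r\rho^{-j}$, so $\tau_e\le2r\rho^{-j}$. Exactly $r(e)$ of them have label at most $\tau_e$. Typicality and (I2) now give
$$|\rho^j\tau_e-r_j|\le\sigma+2T^2\sigma\le\Delta.\tag{4}$$

We first identify the picked sets. Let $e\in U_i$ and $e'\in U_j$, where $t\le i<j$. By (3) and (4),
$$\rho^j\tau_{e'}\ge r_j-\Delta>\rho^{j-i}r_i+\Delta\ge\rho^j\tau_e .$$
So whenever a host votes for a set, its guest does too. Let $y_i$ and $y_i'$ be the $(b-1)$st and $b$th largest cutoffs in $U_i$, counted with multiplicity. By (P1), a candidate in $F_i$ with a guest is picked exactly when its label is at most $y_i$. A candidate without a guest is picked exactly when its label is at most $y'_i$.

Next we count the picked sets that contain an element $e\in U_j$, $j>t$. The number picked from $F_j$ lies between the numbers of its labels up to $y_j'$ and up to $y_j$. By (4) and typicality, this number is within $\Delta+\sigma\le2\Delta$ of $q^{j-t}r_j$. It is the same for all $e\in U_j$.

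For $t\le i<j$, the number picked from $F_{i,e}$ is within $\sigma$ of
$$w_{j-i}\,q^{i-t}\rho^iy_i .$$
This expression does not depend on the choice of $e\in U_j$. Hence the amounts by which two elements of $U_j$ are covered in this phase differ by at most $2T\sigma$.

Subtract these amounts from the residual requirements, for the moment without truncating at zero. The results satisfy (I2) for $t+1$. By (4), $\rho^iy_i$ is within $\Delta$ of $r_i$. So the new $r_j$ differs from the number $r_j^*$ in (2) by at most
$$2\Delta+T\sigma+\Delta\sum_{d\ge1} w_d\le4\Delta .$$
By Lemma 4.1.1, for every $j>t$ the new $d_j$ is at least $(1-q^{j-t})d_j-8\Delta$. For $j=t+1$ this uses $r_t^*=0$. Thus (I3) holds for $t+1$.

By (3) and (I2) for $t+1$, all the new residual requirements in $U_{t+1},\dots,U_T$ are positive, so no truncation was needed. By (P2), the unpicked sets of $F_{t+1},\dots,F_T$ remain candidates.

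It remains to remove $F_t$. By (I1), the elements of $U_t$ vote only for sets of $F_t$. If $e\in U_t$ has $\tau_e\le y_t'$, then every set for which it votes is picked, and its requirement is met. So at most $b-1$ elements of $U_t$ stay live. Each set of $F_t$ now has at most $b$ live elements, and by (P2) it is not a candidate. This gives (I1) for $t+1$. □

If the first $T-1$ phases are typical, then $F_T$ still contains candidates at the start of phase $T$. Lemma 4.1.3 and a union bound give our main example.

THEOREM 4.1. *Fix $0<\theta<\gamma<1$. For all sufficiently large $m$ and all integers $r$ with $(\ln m)^{40}\le r\le m^{1/8}$, there is a unit cost set multicover instance with at most $m$ sets, each of constant size, and $O(\log m\log r)$ elements, each of requirement $r$, with the following property. With probability at least $1-\exp(-r^{1/4})$, the first iteration of* VOTE$(\theta,\gamma,1)$ *takes $\Omega(\log m\log r)$ phases.*

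*Comment.* Trying many orders in parallel does not help. Suppose that each phase draws up to $\exp(r^{1/4})$ random orders and uses whichever one it prefers. Lemma 4.1.3 allows a union bound over all of them, so the theorem holds unchanged. □

*Comment.* The threshold sampling of [FMZ19] empties a unit cost list of candidates in $O(\log m)$ rounds with high probability. It accepts a whole random sample whose members are good on average. Theorem 4.1 shows that accepting only the individual winners of a random order can be slower by a factor $\Omega(\log m)$. □

## 5. Many slow iterations.

Disjoint copies of a tower would all be processed in the same iteration. To process them one after another, we keep the values of their elements too low until their turn comes.

Let $\Gamma$ be the instance of Example 3.0.1 or of Theorem 4.1. Add to it a unit cost set, the *timer*, consisting of $B+1$ new elements of requirement 1. Fix an integer $K>2/\gamma$. For $\ell=1,\dots,L$ put
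$$\lambda_\ell=K^{2(L-\ell)},\qquad D_\ell=(B+1)\lambda_\ell .$$
*Level $\ell$* is a fresh copy of $\Gamma$ and its timer, magnified in one of two ways.

* In the *set version*, each element is replaced by $\lambda_\ell$ clones, which have the same requirement and lie in the same sets.
* In the *multiset version*, all multiplicities and requirements are multiplied by $\lambda_\ell$.

Finally, for each element $e$ of each level $\ell\ge2$, add a unit cost set called the *holder* of $e$. It consists of one copy of $e$ together with $D_{\ell-1}/K=KD_\ell$ of the element copies in the timer of level $\ell-1$.

LEMMA 5.0.1. *For each $\ell\le L$, in iteration $\ell$ the copy of $\Gamma$ at level $\ell$ evolves as $\Gamma$ does in its first iteration.*

*Proof.* We show by induction that, when iteration $\ell$ begins, the timers of all earlier levels have been picked and no set meeting a level $\ell'\ge\ell$ has been picked. This is trivial for $\ell=1$.

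An element of level $\ell$ lies in a set of live size $D_\ell$ and in no larger one. Indeed, its own holder, if it has one, has live size 1, and the holders of level $\ell+1$ have live size $D_\ell/K+1\le D_\ell$. Its value is therefore $1/D_\ell$, and its holder has worth $1/D_\ell<\gamma$.

An element of a level $\ell'>\ell$ has value at most $1/(KD_{\ell'})$, because of its holder. So the sets of level $\ell'$, including the timer, have worth at most $1/K<\gamma$. The holders of the elements of level $\ell'$ have worth at most
$$\frac1{KD_{\ell'}}+\frac{D_{\ell'-1}}K\cdot\frac1{D_{\ell'-1}}\le\frac2K<\gamma .$$

Thus the only candidates that meet a level $\ell'\ge\ell$ are the timer of level $\ell$ and the sets in its copy of $\Gamma$. The timer receives the votes of all its elements and is picked in the first phase. This proves the inductive step.

The sets in the copy of $\Gamma$ share no element with any other candidate, and their relative order is uniform. The $\lambda_\ell$ clones or copies of an element always vote together, with total weight $1/(B+1)$. So this copy evolves as $\Gamma$ does. □

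Choose $\Gamma$ with $m=\lfloor N^{1/3}\rfloor$, taking $r=\lfloor m^{1/8}\rfloor$ in Theorem 4.1.

In the set version, take the largest $L$ with $K^{2L}\le N^{1/3}$. Then $L=\Theta(\log N)$, and there are $O(N^{2/3})$ sets and elements.

In the multiset version, given $N\le k\le 2^{\sqrt N}$, take the largest $L$ with $(B+1)K^{2L}\le k$. Then $L=\Theta(\log k)$ and $L\le\sqrt N$, so there are $O(N^{5/6})$ sets and elements.

Lemma 5.0.1 and a union bound over the levels give the following theorem.

THEOREM 5.1. *Fix $0<\theta<\gamma<1$. For all sufficiently large $N$ there are unit cost instances with $m+n\le N$ on which, with probability $1-\exp(-N^{\Omega(1)})$,* VOTE$(\theta,\gamma,\kappa)$ *takes*

1. *$\Omega(\log^2N)$ phases, for set cover and any fixed $\kappa$;*
2. *$\Omega(\log^3N)$ phases, for set multicover and $\kappa=1$;*
3. *$\Omega(\log^2N\log k)$ phases, for multiset multicover with sets of size at most $k$, where $N\le k\le2^{\sqrt N}$ and $\kappa=1$.*

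## 6. Matching upper bounds.

Two questions remain. Can larger requirements, or a more general notion of coverage, make an iteration slower still? And which feature of the algorithm does the tower exploit?

### 6.1. Voting with a submodular function.

Let $f$ be a monotone submodular function on subcollections of the $m\ge2$ sets, with $f(\emptyset)=0$ and $f(\{S\})\le c_S$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

*Voting with $f$* is the following process. If $C$ is the collection picked so far, the candidates are the sets with $f(S\mid C)\ge\gamma c_S$. A phase orders them at random and picks each $S$ whose marginal value, given $C$ and all earlier candidates, is at least $\theta c_S$. The process stops when no candidate is left.

An iteration of VOTE$(\theta,\gamma,1)$ is the special case
$$f(X)=\sum_e\mathrm{value}(e)\,\min\Big\{r(e),\sum_{S\in X}m(S,e)\Big\},$$
where $X$ ranges over collections of unpicked sets and $r(e)$ is taken at the start of the iteration.

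Consider one phase, and replace $f$ by $f(\cdot\mid C)$. Let each candidate *arrive* at the times of an independent Poisson process of rate 1. The order of first arrivals is uniform, and we use it as the order of the phase. Let $Y_y$ be the collection of sets that have arrived by time $y$, and define
$$G(y)=\mathbf E f(Y_y),\qquad \Phi=\int_{1/m}^\infty \frac{G(y)}{y^2}\,dy .$$

Let $c(\mathcal L)$ be the total cost of the candidates. We have $G(y)\le\min\{y,1\}\,c(\mathcal L)$. Also $G(y)\ge\gamma c_S/2$ for every candidate $S$ and every $y\ge1$. So, while $\mathcal L$ is nonempty,
$$\gamma c_{\min}/2\le\Phi\le(1+\ln m)\,c(\mathcal L).\tag{5}$$

LEMMA 6.1.1. *Let $\epsilon=(\gamma-\theta)/6$. The expected decrease of $\Phi$ in a phase is at least $\epsilon^2c(\mathcal L)$.*

*Proof.* We have $G'(y)=\sum_{S\in\mathcal L}\mathbf Ef(S\mid Y_y)=h(y)+u(y)$, where
$$h(y)=\sum_{S\in\mathcal L}\mathbf E\min\{\theta c_S,f(S\mid Y_y)\},\qquad u(y)=\sum_{S\in\mathcal L}\mathbf E\max\{0,f(S\mid Y_y)-\theta c_S\}.$$
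Both functions are nonincreasing, and both are at most $\exp(-y)\,c(\mathcal L)$.

Let $G^+$ be the function $G$ for the next phase, and fix $x,y>0$. Let $P$ consist of the picked sets in $Y_x$. Let $Y'$ consist of the sets with an arrival in $(x,x+y]$. Then $Y'$ is distributed as $Y_y$ and is independent of $P$. The next phase has no new candidates, and all of $P$ has been picked by then. Monotonicity and submodularity therefore give
$$\mathbf EG^+(y)\le\mathbf Ef(Y'\mid P).$$

For an arrival $a$ of a set $S$ in $[0,x]$, let $v_a$ be the marginal value of $S$ given all earlier arrivals. Let $v'_a\le v_a$ be its marginal value given all other arrivals in $[0,x+y]$. Say that $a$ *loses* if $v_a<\theta c_S$. The arrivals that do not lose are exactly the first arrivals of the sets in $P$. By submodularity,
$$f(P)\ge f(Y_x)-\sum_{a\text{ loses}}v_a,\qquad f(P\cup Y')\le f(Y_{x+y})-\sum_{a\text{ loses}}v'_a .$$
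Subtracting, and adding a nonnegative term for each arrival that does not lose, we get
$$f(Y'\mid P)\le f(Y_{x+y})-f(Y_x)+\sum_a\big(\min\{\theta c_S,v_a\}-\min\{\theta c_S,v'_a\}\big).$$

The Mecke equation [LP17, Theorem 4.1] states that a Poisson process $\eta$ of intensity $\nu$ satisfies $\mathbf E\sum_{a\in\eta}\varphi(a,\eta-a)=\int\mathbf E\varphi(a,\eta)\,\nu(da)$ for all nonnegative measurable $\varphi$. It shows that the last sum has expectation $\int_0^x(h(s)-h(x+y))\,ds$. Hence
$$\begin{aligned}
G(y)-\mathbf EG^+(y)&\ge\int_0^x\big(G'(s)-G'(y+s)-h(s)+h(x+y)\big)\,ds\\
&=\int_0^x\big(u(s)-u(y+s)-h(y+s)+h(x+y)\big)\,ds\\
&\ge x\,\big(u(x)-u(y)-h(y)+h(x+y)\big).
\end{aligned}$$

Set $x=\epsilon y$, divide by $y^2$, and integrate over $y\ge1/m$. The integrals telescope, and the expected decrease of $\Phi$ is at least
$$\epsilon\left(\int_{\epsilon/m}^{1/m}u(y)\frac{dy}y-\int_{1/m}^{(1+\epsilon)/m}h(y)\frac{dy}y\right).$$
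With probability at least $1/3$, nothing arrives by time $1/m$. So $u(1/m)\ge(\gamma-\theta)c(\mathcal L)/3=2\epsilon\,c(\mathcal L)$. Since $\ln(1/\epsilon)\ge1$, the first integral is at least $2\epsilon\,c(\mathcal L)$. The second is at most $\epsilon\,c(\mathcal L)$. □

By Lemma 6.1.1 and (5), each phase multiplies $\mathbf E\Phi$ by at most $1-\epsilon^2/(1+\ln m)$. Markov's inequality and the lower bound in (5) give the following theorem.

THEOREM 6.1. *Fix $0<\theta<\gamma<1$, and let $0<p<1$. For every monotone submodular $f$ with $f(\emptyset)=0$ and $f(\{S\})\le c_S$, voting with $f$ stops within*
$$O\Big(\log m\cdot\log\frac{m\,c_{\max}}{p\,c_{\min}}\Big)$$
*phases with probability at least $1-p$.*

For costs in a range polynomial in $m$, this is $O(\log^2m)$ with high probability. Up to a constant factor, the tower of section 4 with $r=\lfloor m^{1/8}\rfloor$ is then a worst case among all monotone submodular functions.

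### 6.2. Extra votes.

In the tower, an element away from the front is not finished because it wastes some votes and has none to spare. We now show that a constant factor of spare votes removes the obstacle on every instance. The proof adapts the good pairs of [RV98, Lemma 4.1.2].

LEMMA 6.2.1. *Let $\delta=(\gamma-\theta)/2$ and $\kappa\ge1+512/\delta^2$. On any multiset multicover instance, a phase of* VOTE$(\theta,\gamma,\kappa)$ *decreases the total worth $\Psi$ of the candidates by at least $\delta^2\Psi/8$ in expectation.*

*Proof.* Let $\deg(e)=\sum_{S\in\mathcal L}a(S,e)$, so that $\Psi=\sum_e\deg(e)\,\mathrm{value}(e)$. No degree increases during the phase. For elements of positive degree put $t_e=r(e)/\deg(e)$.

Call a pair $(S,e)$, with $S\in\mathcal L$ and $a(S,e)>0$, *good* if the elements $e'$ with $t_{e'}\ge t_e$ contribute at least $(\theta+\delta)c_S$ to the worth of $S$. By considering the bad pair of $S$ with least $t_e$, we see that the bad pairs contribute less than $(\theta+\delta)c_S$. So the good pairs of $S$ contribute at least $\delta c_S$, and all good pairs together contribute at least $\delta\Psi$.

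Call $e$ *good* if good pairs account for at least a fraction $\delta/2$ of $\deg(e)$. Good elements then contribute at least $\delta\Psi/2$ to $\Psi$. It suffices to show that the degree of a good element $e$ falls by an expected fraction of at least $\delta/4$.

Order the candidates by independent labels, uniform on $[0,1]$, and put $s=32/\delta$. Let $(S,e)$ be good, and condition on the label of $S$ being $x\le st_e$. If $t_{e'}\ge t_e$, the expected number of live copies of $e'$ before $S$ is at most $x\deg(e')\le s\,r(e')$. Unless this number exceeds $(\kappa-1)r(e')$, element $e'$ votes for all its live copies in $S$.

By Markov's inequality, the expected weight of the votes that these elements withhold from $S$ is at most $sc_S/(\kappa-1)$. If $S$ is not picked, that weight exceeds $\delta c_S$. Hence $S$ fails to be picked with probability at most $s/(\delta(\kappa-1))\le1/16$.

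If $st_e>1$, this bound holds for every label. Each set in a good pair with $e$ then leaves $\mathcal L$ with probability at least $15/16$, which suffices.

Otherwise, let $X$ be the sum of $a(S,e)$ over the good pairs $(S,e)$ in which $S$ has label at most $st_e$. Its mean $\mu$ is at least $16\,r(e)$, and its variance is at most $\mu\,r(e)$. By Chebyshev's inequality, $X\ge\mu/2$ with probability at least $3/4$. The part of $X$ due to unpicked sets has mean at most $\mu/16$, so it exceeds $\mu/4$ with probability at most $1/4$. Thus, with probability at least $1/2$, the picked sets contain at least $\mu/4\ge r(e)$ copies of $e$. In that case $\deg(e)$ falls to zero. □

We have $\Psi\le mc_{\max}$ initially, and $\Psi\ge\gamma c_{\min}$ while $\mathcal L$ is nonempty. So for such $\kappa$, an iteration takes $O(\log(mn/p))$ phases with probability at least $1-p$.

*Comment.* Extra votes cost only a constant factor in the accounting. If $e$ casts $v$ votes for sets picked in a phase, then $r(e)$ drops by at least $\min\{v,r(e)\}\ge v/\kappa$. Charging $\kappa\,\mathrm{value}(e)/\theta$ for each unit of this drop pays for all the picked sets. This is the parsimonious accounting property of [RV98], with parameter $\kappa/\theta$. □

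Apply Theorem 6.1 and the bound following Lemma 6.2.1 to each iteration, with $p=N^{-2}$. Together with Fact 2.0.1 and Theorem 5.1, they determine the worst case.

THEOREM 6.2. *Fix $0<\theta<\gamma<1$. Over instances with $m+n\le N$, the worst-case number of phases of* VOTE$(\theta,\gamma,\kappa)$ *is*

1. *$\Theta(\log^3N)$ for set multicover, if $\kappa=1$;*
2. *$\Theta(\log^2N\log k)$ for multiset multicover with sets of size at most $k$, if $\kappa=1$ and $N\le k\le2^{\sqrt N}$;*
3. *$\Theta(\log^2N)$ for both set cover and set multicover, if $\kappa$ is a constant at least $1+2048/(\gamma-\theta)^2$.*

*For large $N$, both the upper and the lower bounds hold with probability at least $1-1/N$.*

We have not tried to optimize the constant in the third part. It would be interesting to know the least multiple of $r(e)$, integral or not, for which the third logarithm disappears. Theorem 4.1 also leaves open whether the factor $\log r$ persists when $r$ is unbounded but smaller than $(\ln m)^{40}$.

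## REFERENCES

[BPT11] G. E. Blelloch, R. Peng, and K. Tangwongsan, *Linear-work greedy parallel approximate set cover and variants*, in Proc. 23rd ACM Symposium on Parallelism in Algorithms and Architectures, 2011, pp. 23–32.

[BRS89] B. Berger, J. Rompel, and P. Shor, *Efficient NC algorithms for set cover with applications to learning and geometry*, in Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, pp. 54–59.

[DDLM24] L. Dhulipala, M. Dinitz, J. Łącki, and S. Mitrović, *Parallel set cover and hypergraph matching via uniform random sampling*, in Proc. 38th International Symposium on Distributed Computing, 2024; arXiv:2408.13362.

[FMZ19] M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam, *Submodular maximization with nearly optimal approximation, adaptivity and query complexity*, in Proc. 30th ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 255–273.

[FN18] M. Fischer and A. Noever, *Tight analysis of parallel randomized greedy MIS*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018.

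[JRS02] L. Jia, R. Rajaraman, and T. Suel, *An efficient distributed algorithm for constructing small dominating sets*, Distrib. Comput., 15 (2002), pp. 193–205.

[LP17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, Cambridge, 2017.

[RV98] S. Rajagopalan and V. V. Vazirani, *Primal-dual RNC approximation algorithms for set cover and covering integer programs*, SIAM J. Comput., 28 (1998), pp. 525–540.

[RZT22] Y. Ran, Z. Zhang, and S. Tang, *Improved parallel algorithm for minimum cost submodular cover problem*, in Proc. 35th Conference on Learning Theory, 2022; arXiv:2108.04416.
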